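# Sample Efficient Active Learning of Causal Graphs with Central Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive design of single-node interventions when there are no latent confounders, the observational distribution and essential graph are known, and each interventional sample has a cost. Experiments come from any finite list that identifies the graph, and edge strengths and costs are arbitrary. Let $n$ be the number of variables and $\omega$ the size of the largest undirected clique. Under the uniform prior, we give an algorithm that errs with probability at most $\delta$ and whose expected cost is within a factor $\mathrm{poly}(\omega,\log n)\log(1/\delta)$ of the best adaptive algorithm for the same instance. The result extends to priors that factor over parent sets, with a doubly logarithmic dependence on the smallest positive prior probability. Each iteration takes time polynomial in $n$, $2^\omega$ and the input size. The algorithm rests on a generalization of the central node of a tree to a central clique of a posterior over Markov equivalent graphs. We also give an instance with binary variables, $\omega=4$ and a nonuniform factored prior on which, at error $1/n^2$, the information greedy algorithm needs $\Omega(n)$ samples although $O(\log n)$ suffice.

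## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence, and the remaining edges must be oriented by experiment (Pearl, 2009; Spirtes et al., 2000). Observations are often plentiful while experimental units are scarce. The relevant cost of a design is then the number of interventional samples it consumes.

Most guarantees for intervention design count ideal experiments, each of which reveals the directions of all edges at its target. With finite data, one edge may be oriented by ten samples and another may need a million. The value assigned to the target can matter as much as the target itself. When the observational distribution is known, so are all these differences, and a good design should exploit them.

Greenewald et al. (2019) studied this setting when the undirected components of the essential graph are trees. For ideal experiments, they showed that intervening on a central node of the posterior is within a factor 2 of the optimal expected cost. For finite samples, they proved an $O(\log(n/\delta)/\epsilon^2)$ bound when every edge has strength at least $\epsilon$. They left the extension to chordal components open. In this paper we compete with the optimal number of *samples*, on *all* chordal components, with no lower bound on edge strength.

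*Assumptions:* We assume causal sufficiency, and that the observational distribution and essential graph are known. Each experiment targets one node, and the available experiments suffice to identify the graph. The prior factors over parent sets, as the uniform prior does. Cost is averaged over the prior, while the error guarantee holds for every graph in its support.

For the uniform prior, our main result (Theorem 2) gives the approximation ratio
$$O\big(\omega\,(\omega+\log n)^3\log^3 n+(\omega+\log n)\log n\,\log(1/\delta)\big).$$
It does not depend on the distribution, the degrees, the alphabets, the costs or the number of experiments. It is polylogarithmic in $n$ whenever the in-degrees are, even though the equivalence class can be exponentially large.

The main structural step is Theorem 1. The sets that are descendant sets with majority posterior probability are nested or disjoint, and removing from one of them all the smaller ones leaves a clique. The algorithm works upward through these sets. At any moment it needs to track only $O(\log n)$ parts of the graph, namely the pieces of a fixed separator hierarchy that meet the current clique. It maintains a price for information in each piece, and raises the prices only when there is evidence that an optimal algorithm must also pay in one of them.

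### 1.1 Related Work

**Experimental Design** For ideal experiments, Squires et al. (2020) extended central node search to clique trees. Choo et al. (2022) used clique separators to come within $O(\log n)$ of the verification number, and Choo & Shiragur (2023a) studied node costs. The closest finite-sample result is the track-and-stop algorithm of Elahi et al. (2024). It also assumes a known observational distribution, and its optimality guarantee concerns the limit $\delta\to0$ on a fixed instance. Xu & Zhang (2026) prove an asymptotic guarantee for linear Gaussian models with unknown parameters. Such limits measure the cost of confirming the right graph and do not control the cost of finding it. Bayesian designs commonly maximize information gain (Agrawal et al., 2019; Tigas et al., 2022).

**Active Hypothesis Testing** Our verification step uses the max-min design of Chernoff (1959). Scoring an experiment by the pairs of hypotheses it separates follows Dasgupta (2005). Golovin et al. (2010) and Chen et al. (2015) study when greedy information gain fails or succeeds. Gan et al. (2021) use our benchmark of average cost with uniformly small error. For Bernoulli or Gaussian outcomes and a hypothesis set $H$, they obtain the ratio $O(s^{-1}\log(|H|/\delta)\log|H|)$, where $s$ is the smallest nonzero divergence. We are not aware of an earlier non-asymptotic ratio sublinear in $n$ for arbitrary distributions on chordal components, even of bounded clique size.

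**Tools** The tree structure of descendant sets appears in Choo & Shiragur (2023b). Theorem 1 adapts the majority-rule consensus tree of Margush & McMorris (1981). Our prices are inspired by online covering (Buchbinder & Naor, 2009), and the random sample sizes in Proposition 2 by precision sampling (Andoni et al., 2011).

## 2 Problem Statement

Let $V$ index $n\ge2$ finite-valued variables with known joint distribution $P$. Let $G$ be the graph on $V$ formed by the undirected edges of the essential graph. It is chordal, and the equivalent DAGs correspond to the acyclic orientations of $G$ in which every parent set is a clique (Andersson et al., 1997). We call these simply *orientations*.

Write $\mathrm{pa}_D(v)$ for the parents of $v$ in an orientation $D$, and $D_B=(\mathrm{pa}_D(v))_{v\in B}$. Let $N(B)$ be the set of nodes outside $B$ with a neighbor in $B$. Let $\omega$ be the clique number of $G$. A chordal graph has at most $n2^{\omega-1}$ nonempty cliques, so the number of possible pairs $(v,\mathrm{pa}_D(v))$ is at most
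$$M=n\omega2^\omega .$$
We set $\ell=\log M=\Theta(\omega+\log n)$. Logarithms are natural, and all implicit constants are absolute.

We are given a finite list of repeatable *experiments*. Experiment $a$ has a target $v(a)$ and a cost $c_a>0$. It returns an independent sample from a known law $P_{a,A}$ on a finite set, where $A=\mathrm{pa}_D(v(a))$. Interventions have this form. For positive $P$, the law under $\mathsf{do}(X_v=z)$ is
$$P_{a,A}(x)=\frac{P(x)\,1\{x_v=z\}}{P(x_v\mid x_{A\cup A_v})},$$
where $A_v$ consists of the parents already fixed by the essential graph. Randomized values, partial measurements and nodes that cannot be targeted are also allowed.

A distribution on orientations is *modular* if it is proportional to $\prod_v w_v(\mathrm{pa}_D(v))$ for some weights $w_v\ge0$. The prior $\pi$ is modular, with support $\mathcal D$ and smallest positive probability $\pi_{\min}$. We assume that $|\mathcal D|\ge2$ and that any two members of $\mathcal D$ have different laws under some experiment.

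A sample updates only the weights of its target, so every posterior is modular. Let $\mathrm{cut}_W$ denote the directions of the edges between $W$ and $V\setminus W$. The following lemma is proved in Appendix A.

**Lemma 1.** *Under a modular distribution, the orientations of $G[W]$ and $G[V\setminus W]$ are independent given $\mathrm{cut}_W$.*

An algorithm is *$\delta$-correct* if, for every $D\in\mathcal D$, it outputs $D$ with probability at least $1-\delta$ when $D$ is true. Let $\mathrm{OPT}$ be the infimum of the expected cost, with $D\sim\pi$, over all adaptive randomized $0.1$-correct algorithms. This lower bounds the cost of every $\delta$-correct algorithm with $\delta\le0.1$.

For the analysis, fix a $0.1$-correct *benchmark* algorithm of expected cost at most $2\,\mathrm{OPT}$. Let $T_B(D)$ be its expected spending on targets in $B$ when $D$ is true.

### 2.1 Suboptimality of naïve algorithms

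**Unstructured hypothesis testing.** A set of disjoint edges already has $2^{n/2}$ orientations. Listing the hypotheses therefore takes exponential time, and a ratio of $\log|\mathcal D|$ can be linear in $n$.

**Information greedy sampling.** This rule takes each sample from an experiment whose outcome has the largest mutual information with $D$. Greenewald et al. (2019) give a tree on which it uses order $\log n$ ideal experiments where order $\log\log n$ suffice. With finite samples and small cliques, the gap can be nearly linear. We prove the following in Appendix B.

**Proposition 1.** *For infinitely many $n$, there is an instance with binary variables, a positive faithful $P$, clique number 4, a nonuniform modular prior, and all perfect single-node interventions at unit cost, on which the following hold.*

1. *Information greedy sampling, with any stopping and output rule whose error under the prior is at most $n^{-2}$, takes $\Omega(n)$ samples in expectation.*
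2. *Some $n^{-2}$-correct algorithm takes $O(\log n)$ samples in expectation.*

In this example the greedy rule keeps moving to a new node before it has learned anything useful from the last one. Our algorithm instead commits to batches long enough to separate parent sets.

## 3 Central clique algorithm

### 3.1 Central cliques

A *region* is a nonempty connected set $Z\subseteq V$. It is *active* in $D$ if all edges between $N(Z)$ and $Z$ point into $Z$. Its *core* $C(Z)$ consists of the nodes of $Z$ adjacent to all of $N(Z)$. In a tree, a branch is active exactly when it does not contain the root.

**Definition 1.** *Fix an orientation $D_0$ for breaking ties. A region $Z$ is* major *for a distribution $\mu$ if $\mu(Z\text{ active})>1/2$, or if this probability is $1/2$ and $Z$ is active in $D_0$. For major $Z$, let $F(Z)$ be the set of nodes of $Z$ that lie in no major region strictly contained in $Z$. The* central clique *of $Z$ is $K(Z)=F(Z)\cup N(Z)$.*

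The name is justified by the next theorem, proved in Appendix C.

**Theorem 1.** *For any distribution on the orientations of a chordal graph and any major region $Z$, the set $F(Z)$ is nonempty, $K(Z)$ is a clique, and every component of $Z\setminus F(Z)$ is major.*

Every component of $G$ is major. When $G$ is a tree, $F(V)$ is a central node in the sense of Greenewald et al. (2019).

We measure the uncertainty in a region and in its core by
$$e(Z)=1-\max_\sigma\mu(D_Z=\sigma\mid Z\text{ active}),\qquad e^\circ(Z)=1-\max_\sigma\mu(D_{C(Z)}=\sigma\mid Z\text{ active}).$$

### 3.2 Checking a candidate

We use two kinds of check. A *global* check has $B=V$ and $\mathcal D'=\mathcal D$. A *local* check for a region $Z$ has $B=C(Z)$ and $\mathcal D'=\{D\in\mathcal D: Z\text{ active}\}$. The following is proved in Appendix D.

**Proposition 2.** *In either case, let $\sigma\in\{D_B:D\in\mathcal D'\}$ and $0<\epsilon\le1/2$. There is a randomized test $\mathrm{Check}(B,\sigma,\epsilon)$ that decides whether $D_B=\sigma$ with error at most $\epsilon$ for every true $D\in\mathcal D'$. Its expected cost is the same under every orientation. This cost is at most $O(\ell\log n\log(1/\epsilon))\,T_B(D)$ for each $D\in\mathcal D'$ with $D_B=\sigma$.*

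### 3.3 Batches and prices

Let $h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance, and write $h_a(A,A')=h(P_{a,A},P_{a,A'})$. Given the posterior $\mu$ and $\eta\in(0,1]$, define
$$q(a,\eta)=\mathbb P\big(h_a(A,A')\ge\eta\big),$$
where $A,A'$ are independent posterior draws of the parent set of $v(a)$. Set
$$\zeta=\frac1{200M},\qquad \theta=\frac{\zeta^2}{32n},\qquad b(\eta)=\Big\lceil\frac4\eta\log\frac{32M}{\zeta^2}\Big\rceil=O(\ell/\eta).$$

Every connected chordal graph has a clique whose removal leaves components with at most half of the nodes each (Gilbert et al., 1984). We use this once, at the start, to build a hierarchy of *pieces*. The components of $G$ are pieces. In each piece $W$ we choose such a clique $S_W$, and the components of $W\setminus S_W$ are its children.

The sets $S_W$ partition $V$, and each node lies in at most $d=\lfloor\log_2n\rfloor+1$ pieces. Two pieces are either nested, or disjoint and nonadjacent. Hence the pieces that meet a given clique form a chain of length at most $d$.

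Each piece has a *price* $\beta_W$. When the algorithm works on a major region $Z$, the pieces meeting $K(Z)$ are called *live*. For $v\in Z$, let $W(v)$ be the smallest live piece containing $v$. A pair $(a,\eta)$ with $v(a)\in Z$ is *affordable* if
$$q(a,\eta)\ge\zeta^2\qquad\text{and}\qquad c_a\le\beta_{W(v(a))}\,\eta\,q(a,\eta).$$

---

**Algorithm 1** Central Clique Algorithm

**input** Graph $G$, experiments, modular prior $\pi$, confidence parameter $\delta$.

Set $\mu\leftarrow\pi$, $i\leftarrow0$, and $\beta_W\leftarrow c_{\min}/n$ for every piece, where $c_{\min}=\min_a c_a$. Repeatedly perform the first applicable step below, and update $\mu$ with all samples obtained.

1. **Local check.** If some region $Z$ has $\mu(Z\text{ active})\ge1/4$ and $\theta<e^\circ(Z)\le0.1$, run $\mathrm{Check}(C(Z),\sigma,\theta/10)$. Here $\sigma$ is the most likely value of $D_{C(Z)}$ given that $Z$ is active.
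2. **Search.** If some major region has $e(Z)>0.1$, take an inclusion-minimal such $Z$.
   - (a) If there is an affordable pair $(a,\eta)$, perform $a$ exactly $b(\eta)$ times.
   - (b) Otherwise, let $\Delta$ be the smallest price of a live piece, and add $\Delta$ to the price of every live piece.
3. **Global check.** Set $i\leftarrow i+1$, let $\hat D$ be the most likely orientation, and run $\mathrm{Check}(V,\hat D_V,\delta/(2i^2))$. If it accepts, **output** $\hat D$ and stop.

---

Our main result is proved in Appendix E.

**Theorem 2.** *Under the assumptions of Section 2, for every $0<\delta\le0.1$, Algorithm 1 is $\delta$-correct and its expected cost under $\pi$ is*
$$O\Big(\omega\,\ell^3\log^3n+\ell\log n\,\log\frac{\log(2/\pi_{\min})}{\delta}\Big)\cdot\mathrm{OPT}.$$

For the uniform prior, $\pi_{\min}\ge1/n!$, which gives the ratio stated in the introduction.

**Remark 1** (Computation). *The algorithm never lists the equivalence class. Given the likelihoods and the distances $h_a$, an iteration takes time polynomial in $n$, $2^\omega$ and the input size, apart from reading its samples (Appendix F).*

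## 4 Conclusion

We showed that, given the observational distribution and a modular prior, single-node experiments can be chosen at close to the optimal expected cost. Apart from the confidence term, the loss is polynomial in the clique number and $\log n$, whatever the edge strengths. We have not optimized the exponents, proved a matching lower bound on the ratio, or evaluated the algorithm empirically. Interventions on several nodes and estimated observational distributions remain open.

## References

Agrawal, Squires, Yang, Shanmugam & Uhler. ABCD-Strategy: Budgeted experimental design for targeted causal structure discovery. AISTATS, 2019.

Andersson, Madigan & Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 1997.

Andoni, Krauthgamer & Onak. Streaming algorithms via precision sampling. FOCS, 2011.

Buchbinder & Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

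Chen, Hassani, Karbasi & Krause. Sequential information maximization: When is greedy near-optimal? COLT, 2015.

Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

Choo & Shiragur. New metrics and search algorithms for weighted causal DAGs. arXiv:2305.04445, 2023a.

Choo & Shiragur. Subset verification and search algorithms for causal DAGs. arXiv:2301.03180, 2023b.

Choo, Shiragur & Bhattacharyya. Verification and search algorithms for causal DAGs. NeurIPS, 2022.

Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS, 2005.

Elahi, Wei, Kocaoglu & Ghasemi. Adaptive online experimental design for causal discovery. ICML, 2024.

Gan, Jia & Li. Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS, 2021.

Gilbert, Rose & Edenbrandt. A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods*, 1984.

Golovin, Krause & Ray. Near-optimal Bayesian active learning with noisy observations. NeurIPS, 2010.

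Greenewald, Katz, Shanmugam, Magliacane, Kocaoglu, Boix-Adserà & Bresler. Sample efficient active learning of causal trees. NeurIPS, 2019.

He, Jia & Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR*, 2015.

Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.

Margush & McMorris. Consensus n-trees. *Bull. Math. Biol.*, 1981.

Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

Pearl. *Causality*. Cambridge University Press, 2009.

Spirtes, Glymour & Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

Squires, Magliacane, Greenewald, Katz, Kocaoglu & Shanmugam. Active structure learning of causal DAGs via directed clique trees. NeurIPS, 2020.

Tigas, Annadani, Jesson, Schölkopf, Gal & Bauer. Interventions, where and how? Experimental design for causal models at scale. NeurIPS, 2022.

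Xu & Zhang. FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165, 2026.

# Supplementary material

## A Proof of Lemma 1 and properties of regions

*Proof of Lemma 1.* Take two orientations with the same $\mathrm{cut}_W$. Use the first inside $W$ and the second outside $W$. Every parent set is inherited from one of them, so it is a clique. Every triangle has two nodes on the same side, so its three directions are also inherited from one of them.

In a chordal graph a shortest directed cycle is a triangle, so the combination is acyclic. Thus the orientations with a given cut form a product set, over which the modular weight factors. □

**Lemma 2.** *In any orientation:*

- *(a) Every region has a unique source, from which all its nodes are reachable within the region.*
- *(b) If $Z$ is active with source $u$, then $Z$ is the set of descendants of $u$ (including $u$), and $\mathrm{pa}(u)=N(Z)$. All parents of nodes in $C(Z)$ lie in $N(Z)\cup C(Z)$.*
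- *(c) Two active regions are either nested, or disjoint and nonadjacent.*
- *(d) Each node lies in the cores of at most $\omega$ active regions.*
- *(e) If $Z_1,Z_2$ are distinct components of $G-S$ with $N(Z_1)=N(Z_2)=S$, then at least one is active.*

*Proof.* (a) A shortest path within the region between two sources would contain a collider with nonadjacent parents. Reachability follows by walking backward to the source.

(b) No edge points out of $Z$, which with (a) gives the first claim. Suppose $s\in N(Z)$ is adjacent to $z\in Z$, and $z'\in Z$ is a parent of $z$. Both $s$ and $z'$ are parents of $z$, so they are adjacent. This proves the claim about the core. Walking backward to $u$ shows that $s\to u$.

(c) If the union is connected, its source lies in one of the two regions. That region is closed under taking children, so it contains the union.

(d) If $v\in C(Z)$, then $N(Z)\subseteq\mathrm{pa}(v)$. The other parents of $v$ lie in $Z$, so $N(Z)$ is an initial segment of the totally ordered clique $\mathrm{pa}(v)$. There are at most $\omega$ such segments, and $Z$ is the component of $G-N(Z)$ containing $v$.

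(e) If $Z_1$ is not active, then $z_1\to s$ for some $z_1\in Z_1$ and $s\in S$. The node $z_1$ is the source of the region $\{z_1,s\}\cup Z_2$, so it is an ancestor of all of $Z_2$. If $Z_2$ were not active either, one of its nodes would be an ancestor of $z_1$, giving a cycle. □

By (b), each orientation has at most $n$ active regions, and at most $M$ regions are ever active. Also, $\mathrm{cut}_{C(Z)}$ is the same whenever $Z$ is active, and the activity of $Z$ involves no edge inside $C(Z)$. Lemma 1 therefore gives, for modular distributions:

$(\ast)$ *Given that $Z$ is active, the orientation of $G[C(Z)]$ is independent of the directions of all other edges.*

## B Proof of Proposition 1: Information greedy counterexample

**Graph and prior.** Let $m\ge2$ and $n=3m+1$. Let $G$ be the union of the cliques $\{u_i,u_{i+1},r_i,s_i\}$ for $i=1,\dots,m$. The *forward* orientation orders each clique as $(u_i,u_{i+1},r_i,s_i)$. The $2^m$ *backward* orientations order each clique as either $(u_{i+1},r_i,u_i,s_i)$ or $(u_{i+1},s_i,u_i,r_i)$. The prior spreads mass $p=1/m$ uniformly over the backward orientations and puts the rest on the forward one.

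To see that this is modular, give weight 1 to each pair $(v,\mathrm{pa}(v))$ occurring above and weight 0 to all others. The source must then be $u_1$ or $u_{m+1}$. In the first case clique $i$ starts with $u_i$, and the allowed parent sets of $u_{i+1}$ and $s_i$ force the forward order. In the second case it starts with $u_{i+1}$, and the allowed parent sets of $u_i$ force a backward order. Rescaling the weight of $(u_{m+1},\emptyset)$ sets $p$.

**Distribution.** Let the triples $(u_i,r_i,s_i)$ be independent, and let $u_{m+1}$ be an independent fair bit. Let $u_i=1$ with probability $\gamma$. Given $u_i=1$, let $r_i=s_i$ be a fair bit. Given $u_i=0$, let $r_i\sim\mathrm{Bern}(3/4)$ and $s_i\sim\mathrm{Bern}(1/4)$ independently.

Consider the limits of the interventional laws as $\gamma\to0$. The only informative experiments are $\mathsf{do}(u_i=1)$ for $i\le m$. Such an experiment reveals the bit $r_i=s_i$. Its mean is $1/2$ in the forward orientation, and $3/4$ or $1/4$ in a backward one, according to the order of clique $i$.

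**The greedy rule.** Suppose each informative experiment has been used at most once. The observed bits are independent and fair both under the forward orientation and under the backward mixture. The posterior probability of being backward is therefore still $p$.

Let $H$ be the binary entropy and $c=(1-p)H(1/2)+pH(1/4)$. An unused informative experiment has gain $H(1/2)-c>0$. A used one has the strictly smaller gain $H(1/2\pm p/8)-c$. So the first $m$ samples go to distinct cliques, and throughout this time the largest posterior probability is $1-p$.

This argument involves finitely many histories and strict inequalities between gains. For small $\gamma>0$, it follows that with probability at least $0.9$ the largest posterior probability stays below $1-p/2$ through the first $m$ samples. Every parent set used above has a positive marginal law, so the interventional laws are continuous in $P$. Positive faithful distributions are dense in the model (Meek, 1995), so the same conclusion holds for one of them.

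An algorithm with error at most $n^{-2}$ thus stops within $m$ samples with probability at most $0.1+2n^{-2}/p<1/2$. Its expected cost is at least $m/2$.

**A better algorithm.** Repeat $\mathsf{do}(u_1=1)$ a total of $O(\log n)$ times to decide between forward and backward with error $n^{-3}$. Only if the answer is backward, do the same in every clique to learn its order. The error is at most $(m+1)n^{-3}\le n^{-2}$. The expected cost is $O(\log n)\,(1+(p+n^{-3})m)=O(\log n)$. □

## C Proof of Theorem 1: Central cliques

Mix $\mu$ with a sufficiently small point mass at $D_0$. The major regions are then exactly those active with probability greater than $1/2$, and no region has probability exactly $1/2$. Any two major regions are therefore active together in some orientation. By Lemma 2(c), they are nested, or disjoint and nonadjacent.

It follows that the maximal major regions strictly inside $Z$ are the components of $Z\setminus F(Z)$. Since $Z$ is connected, $F(Z)$ is nonempty.

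The set $N(Z)$ is a clique by Lemma 2(b). Suppose that $x\in F(Z)$ and $y\in K(Z)$ are distinct and nonadjacent. Take an inclusion-minimal set $S$ separating them, and let $Z_x,Z_y$ be their components in $G-S$. Minimality gives $N(Z_x)=N(Z_y)=S$. By Lemma 2(e), one of the two is major. It meets $Z$ or is adjacent to $Z$, so it is nested with $Z$. All four possibilities fail:

- $Z_x\subsetneq Z$ contradicts $x\in F(Z)$.
- $Z_x\supseteq Z$ gives $y\in Z_x\cup S$.
- $Z_y\subsetneq Z$ contradicts $y\in F(Z)\cup N(Z)$.
- $Z_y\supseteq Z$ gives $x\in Z_y$. □

## D Proof of Proposition 2: Checking a candidate

We use the following standard facts. The function $\sqrt h$ is a metric, $1-h$ is multiplicative over independent samples, and for every event $E$,
$$\mathrm{KL}(P\|Q)\ge2h(P,Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2. \tag{1}$$
The next lemma is a form of Hellinger subadditivity (cf. Jayram, 2009). We include a proof.

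**Lemma 3.** *Run an adaptive algorithm with outcome laws $(Q_a)$ or $(P_a)$. Let $x_a<\infty$ be its expected number of uses of $a$ under $Q$. If an event $E$ determined by its output has $Q(E)\ge1/2$ and $P(E)\le1/5$, then*
$$\sum_ax_a\,h(Q_a,P_a)\ge\kappa:=1/2300 .$$

*Proof.* Call the sum $s$ and work under $Q$. Let $R_t$ be the square root of the likelihood ratio $P/Q$ of the $t$-th outcome, and let $h_t=h(Q_{a_t},P_{a_t})$. Given the past, $R_t-1$ has mean $-h_t$ and second moment at most $2h_t$. By the Markov and Chebyshev inequalities, with probability at least $1-(20+10+200)s$ the three quantities
$$\sum_t(R_t-1)^2,\qquad\sum_th_t,\qquad\Big|\sum_t(R_t-1+h_t)\Big|$$
are all at most $0.1$.

On this event, $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ gives $\sum_t\log R_t\ge-0.3$. The full likelihood ratio is then at least $e^{-0.6}>1/2$. Hence $1/5\ge P(E)\ge\frac12(\frac12-230s)$. □

**The design.** Let $x\ge0$, indexed by the experiments with targets in $B$, minimize $\tau=\sum_ac_ax_a$ subject to
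$$\sum_ax_a\,h_a\big(\sigma_{v(a)},\mathrm{pa}_{D'}(v(a))\big)\ge1\quad\text{for all }D'\in\mathcal D'\text{ with }D'_B\ne\sigma. \tag{2}$$

Fix $D\in\mathcal D'$ with $D_B=\sigma$. All members of $\mathcal D'$ have the same $\mathrm{cut}_B$. So for each $D'$ in (2), the orientation with the parent sets of $D'$ on $B$ and of $D$ elsewhere is in $\mathcal D$, by Lemma 1.

Apply Lemma 3 to the benchmark, with $Q$ given by $D$, with $P$ given by this combination, and with $E=\{\text{output }D\}$. Experiments outside $B$ contribute zero. Thus the benchmark's expected counts under $D$, divided by $\kappa$, satisfy (2). This gives $\tau\le T_B(D)/\kappa$.

**One trial.** Let $k=\log(10\sqrt{20M})$. For each $v\in B$, draw $\xi_v$ uniformly from $(0,1)$, independently, and set $g_v=\min(1/\xi_v,2n)$. Perform each experiment $a$ an independent $\mathrm{Poisson}(k\,g_{v(a)}x_a)$ number of times. Raise an alarm if, for some $v$ and $A$, the samples with target $v$ favor $A$ over $\sigma_v$ by a likelihood ratio of at least $20M$. The expected cost is $k(1+\log2n)\tau$.

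If $D_B=\sigma$, Markov's inequality and a union bound give alarm probability at most $0.05$.

If $D\in\mathcal D'$ and $D_B\neq\sigma$, put $f_v=\sum_{a:v(a)=v}x_ah_a(\sigma_v,\mathrm{pa}_D(v))$. By (2), $\sum_vf_v\ge1$. The nodes with $f_v<1/(2n)$ contribute at most $1/2$. Each other node satisfies $g_vf_v\ge1$ with probability $\min(1,f_v)$, independently. So some node satisfies it with probability at least $1-e^{-1/2}>0.39$.

Condition on the $g_v$ and take such a node. Let $L$ be the likelihood ratio of its true parent set against $\sigma_v$. Then
$$\mathbb P(L<20M)\le\sqrt{20M}\;\mathbb EL^{-1/2}=\sqrt{20M}\,e^{-kg_vf_v}\le0.1 .$$
The alarm probability is therefore at least $0.35$.

**The test.** Run $\lceil25\log(1/\epsilon)\rceil$ independent trials, and accept if fewer than a fifth raise an alarm. Hoeffding's inequality bounds both errors by $\epsilon$. □

## E Proof of Theorem 2: Central clique algorithm

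Throughout, $D\sim\pi$ is the true orientation and $\mu$ is its conditional law given the history. We prove three lemmas and then sum the costs.

### E.1 Local checks remove residual uncertainty

**Lemma 4.** *If Step 1 does not apply, every major region with $e(Z)\le0.1$ has $e(Z)\le|Z|\theta$.*

*Proof.* Let $\sigma$ be the most likely orientation of $Z$ given that $Z$ is active. Form a list of $|Z|$ regions by starting from $Z$, deleting its source under $\sigma$, and recursing on the components. When an active region has its source deleted, the remaining components are active. The sources of the listed regions determine $\sigma$, because the smallest listed region containing an edge has one of its endpoints as its source.

Each listed region $Z'$ is active with probability at least $0.9\cdot\frac12>\frac14$. By $(\ast)$, the law of its core given that $Z'$ is active is unchanged by also conditioning on $Z$ being active. The core thus agrees with $\sigma$ with conditional probability at least $0.9$. Since Step 1 does not apply, this probability is at least $1-\theta$. By Lemma 2(b), the orientation of the core determines the source of $Z'$.

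If $Z$ is active and its orientation is not $\sigma$, a maximal listed region with the wrong source is active. Given that $Z$ is active, each listed region is active with the wrong source with probability at most $\theta$. A union bound finishes the proof. □

### E.2 Affordable batches are informative

For a piece $W$, let $U_W$ be the tuple of parent sets of all nodes in $\bigcup_{W'\supseteq W}S_{W'}$, where the union runs over pieces. Every neighbor of a child of $W$ lies in this union. So $U_W$ determines the cut of each child of $W$.

**Lemma 5.** *Let $Y$ be the batch collected in Step 2(a), let $v=v(a)$, and let $q=q(a,\eta)$. Then $I_\mu(U_{W(v)};Y)\ge q/40$.*

*Proof.* Fix a parent set $A$ of $v$, and call $A'$ *far* if $h_a(A,A')\ge\eta/4$. Two sets that are not far have $h_a<\eta$, by the triangle inequality. So the far sets have posterior probability at least $q/2$.

Let $E$ be the event that some far set gives $Y$ at least as much likelihood as $A$ does. Each such comparison errs with probability at most $(1-\eta/4)^{b(\eta)}\le\zeta^2/(32M)$. Since $q\ge\zeta^2$,
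$$\mathbb P(E\mid\mathrm{pa}(v)=A)\le q/32,\qquad\mathbb P(E)\ge q/4 .$$
Suppose an event $J$ determined by $D$ has $\mu(\mathrm{pa}(v)\ne A\mid J)\le n\theta$. As $n\theta\le q/32$, we get $\mathbb P(E\mid J)\le q/16$, and (1) gives
$$\mathrm{KL}\big(\mathrm{law}(Y\mid J)\,\|\,\mathrm{law}(Y)\big)\ge q/16. \tag{3}$$

If $v\in S_{W(v)}$, then $U_{W(v)}$ determines $\mathrm{pa}(v)$. Averaging (3) over the events $J=\{\mathrm{pa}(v)=A\}$ proves the claim.

Otherwise $v$ lies in a child $W'$ of $W(v)$. This child is not live, so it avoids $F(Z)\cup N(Z)$. Being connected, it lies inside one component $Z'$ of $Z\setminus F(Z)$. By Theorem 1, $Z'$ is major. By the minimality of $Z$ and Lemma 4, $e(Z')\le n\theta$.

Take the most likely orientation of $Z'$ given that $Z'$ is active. Let $A$ be the parent set it gives to $v$, and let $J$ be the event that $\mathrm{cut}_{W'}$ agrees with it. Then $\mu(J)\ge\frac12(1-n\theta)\ge0.4$. The activity of $Z'$ involves no edge inside $W'$, so Lemma 1 gives
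$$\mu(\mathrm{pa}(v)\ne A\mid J)=\mu(\mathrm{pa}(v)\ne A\mid J,\ Z'\text{ active})\le n\theta .$$
Since $U_{W(v)}$ determines $J$, (3) yields $I(U_{W(v)};Y)\ge I(1_J;Y)\ge0.4\,q/16$. □

### E.3 Price increases are justified

**Lemma 6.** *There is a fixed $R=O(\ell d)$ such that, whenever Step 2(b) is performed,*
$$\mu\big(\beta_W\le R\,T_W(D)\text{ for some live piece }W\big)\ge1/25,$$
*where the prices are those before the increase.*

*Proof.* For an experiment with target $v\in Z$, define the rescaled cost $c'_a=c_a/\beta_{W(v)}$.

*Reference laws.* Call a parent set of $v$ *common* if its posterior probability is at least $\zeta$. Let $\tilde q(\eta)\le q(a,\eta)$ be the probability that two independent draws are both common and have $h_a\ge\eta$. If $\tilde q(\eta)>0$, then $\tilde q(\eta)\ge\zeta^2$. As no pair is affordable, in that case $\tilde q(\eta)\le\min(1,c'_a/\eta)$, and so $\eta\le c'_a/\zeta^2$. Therefore
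$$\sum_{A,A'\text{ common}}\mu(A)\mu(A')\,h_a(A,A')=\int_0^1\tilde q(\eta)\,d\eta\le c'_a\big(1+2\log(1/\zeta)\big).$$
The common sets have total probability at least $1/2$. So for some common $A'$, the sum $\sum_{A\text{ common}}\mu(A)h_a(A,A')$ is at most twice the right side. Put $Q_a=P_{a,A'}$.

Let $\nu$ be the law of $D_Z$ given that $Z$ is active, an event of probability at least $1/2$. Call a value $\sigma$ of $D_Z$ common if all its parent sets are common. With $\lambda=4(1+2\log(1/\zeta))=O(\ell)$,
$$\nu(\sigma\text{ not common})\le2M\zeta=0.01,\qquad\sum_{\sigma\text{ common}}\nu(\sigma)\,h(Q_a,P_{a,\sigma_{v(a)}})\le\lambda c'_a. \tag{4}$$

*Restricting the benchmark.* Condition further on any orientation outside $Z$ that has positive probability. By Lemma 1, $D_Z$ still has law $\nu$. The experiments outside $Z$ now have known laws and can be simulated for free. The benchmark thus becomes an algorithm that identifies each $\sigma$ in the support of $\nu$ with probability at least $0.9$. Its expected rescaled cost is
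$$t(\sigma)=\sum_{v\in Z}\frac{T_{\{v\}}(D)}{\beta_{W(v)}}\le\sum_{W\text{ live}}\frac{T_W(D)}{\beta_W}, \tag{5}$$
where $D$ combines $\sigma$ with the fixed outside orientation.

Stop this algorithm without output just before its rescaled cost would exceed $t_0=\kappa/(100\lambda)$. An endless run of simulated experiments also counts as giving no output. If $t(\sigma)\le t_0/10$, the stopped algorithm outputs $\sigma$ with probability at least $0.8$ when $\sigma$ is true.

*Comparison.* Run the stopped algorithm on the laws $(Q_a)$, and let $x_a$ be its expected counts. Then $\sum_ax_ac'_a\le t_0$. At most one value $\sigma$ is output with probability above $1/2$ under $Q$. That value has $\nu$-probability at most $0.9$, since $e(Z)>0.1$.

For every other $\sigma$ with $t(\sigma)\le t_0/10$, Lemma 3 applied to the event of not outputting $\sigma$ gives
$$\sum_ax_a\,h(Q_a,P_{a,\sigma_{v(a)}})\ge\kappa .$$
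By (4), the common values with this property have $\nu$-probability at most $\lambda t_0/\kappa=0.01$. Hence
$$\nu\big(t(\sigma)>t_0/10\big)\ge1-0.9-0.01-0.01=0.08 .$$

Average over the outside orientation and multiply by $\mu(Z\text{ active})\ge1/2$. With probability at least $0.04$, the right side of (5) exceeds $t_0/10$. Since $K(Z)$ is a clique, there are at most $d$ live pieces. The lemma follows with $R=10d/t_0$. □

### E.4 Summing the costs

**Price increases.** Let $\Delta_j$ be the increment in the $j$-th execution of Step 2(b). It is determined by the history, so Lemma 6 gives
$$\mathbb E\sum_j\Delta_j\le25\,\mathbb E\sum_W\sum_j\Delta_j\,1\{W\text{ is live and }\beta_W\le RT_W(D)\text{ at execution }j\}.$$
An increment at most doubles the price of a live piece. The inner sum is therefore at most $2RT_W(D)$. Each node lies in at most $d$ pieces, so $\sum_WT_W(D)\le d\,T_V(D)$. Thus
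$$\mathbb E\sum_j\Delta_j\le100\,Rd\cdot\mathrm{OPT}=O(\ell d^2)\,\mathrm{OPT}. \tag{6}$$

**Batches.** Let $W^+$ be the parent of a piece $W$, with $U_{W^+}$ constant if there is no parent. Define
$$\Phi=\sum_W\beta_W\,H_\mu(U_W\mid U_{W^+}).$$
Each conditional entropy is at most $|S_W|\log M\le\omega\ell$. So initially $\Phi\le c_{\min}\omega\ell$, and Step 2(b) increases $\Phi$ by at most $d\omega\ell\Delta_j$.

Observing data $Y$ decreases $\Phi$ in expectation by $\sum_W\beta_WI(U_W;Y\mid U_{W^+})\ge0$. In particular, checks do not increase its expectation.

The ancestors of a live piece are live, so $\beta_{W'}\ge\beta_W$ whenever $W'\supseteq W$. By the chain rule and Lemma 5, a batch in Step 2(a) therefore decreases $\Phi$ in expectation by at least
$$\beta_{W(v)}\,I(U_{W(v)};Y)\ge\beta_{W(v)}\,q/40 .$$
By affordability, it costs $b(\eta)c_a=O(\ell)\,\beta_{W(v)}\,q$.

Since $|\mathcal D|\ge2$, a $0.1$-correct algorithm takes at least one sample with probability at least $0.8$. Hence $\mathrm{OPT}\ge0.8\,c_{\min}$. Using $\Phi\ge0$ and (6), the expected total cost of the batches is at most
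$$O(\ell)\Big(c_{\min}\omega\ell+d\omega\ell\,\mathbb E\sum_j\Delta_j\Big)=O(\omega\ell^3d^3)\,\mathrm{OPT}. \tag{7}$$

**Local checks.** Consider a check of $\sigma$ for a region $Z$. Let $L$ be the event that, at the end of this or any later iteration, the posterior probability of $D_{C(Z)}\ne\sigma$ given that $Z$ is active exceeds $\theta$. Call the check *successful* if $Z$ is active in $D$, $D_{C(Z)}=\sigma$, and $L$ does not occur.

Condition on the history before the check and on $Z$ being active. Stopping when $L$ first occurs gives
$$\theta\,\mathbb P(\text{accept},\,L)\le\mathbb P(\text{accept},\,D_{C(Z)}\ne\sigma)\le\theta/10 .$$
Also $\mathbb P(\text{accept},\,D_{C(Z)}=\sigma)\ge0.9(1-\theta/10)\ge0.8$. Given the history alone, the check is thus successful with probability at least $0.7/4>1/6$.

After a successful check, $Z$ is never checked again. By Proposition 2, the expected cost of a check given the history is at most $O(\ell^2\log n)\,T_{C(Z)}(D)$ on the event that it is successful. By Lemma 2(d), the expected total cost of the local checks is therefore at most
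$$6\cdot O(\ell^2\log n)\;\mathbb E\sum_{Z\text{ active in }D}T_{C(Z)}(D)=O(\omega\ell^2\log n)\,\mathrm{OPT}. \tag{8}$$
The same argument shows that their expected number is at most $6n$.

**Global checks.** When Step 3 is reached, Lemma 4 applies to every component of $G$. Hence $\mu(\hat D)\ge1-n\theta$. So with conditional probability at least $1/2$, the candidate is correct and is accepted, which ends the run.

Let $i^*$ be the total number of global checks. Then $\mathbb P(i^*>i)\le2^{-i}$, and so
$$\mathbb E[i^*\mid D]\le\sum_{i\ge0}\min(1,2^{-i}/\pi_{\min})=O(\log(2/\pi_{\min})).$$
Charge each check to the event that it ends the run correctly. Proposition 2 and Jensen's inequality bound their expected total cost by
$$O(\ell\log n)\;\mathbb E\Big[T_V(D)\log\frac{2(i^*)^2}{\delta}\Big]=O\Big(\ell\log n\,\log\frac{\log(2/\pi_{\min})}\delta\Big)\mathrm{OPT}. \tag{9}$$
Adding (7), (8) and (9) gives the cost bound.

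**Correctness.** The expected number of checks is finite. Every batch costs at least $c_{\min}$, and every increment is at least $c_{\min}/n$. By (6) and (7), the algorithm stops almost surely under $\pi$, and hence under each $D\in\mathcal D$. For each such $D$, the probability that some global check accepts a wrong candidate is at most $\sum_{i\ge1}\delta/(2i^2)<\delta$. □

## F Implementation

We use a weighted form of the usual recursion on the source (cf. He et al., 2015). For a region $Z$ such that $N(Z)$ is a clique, let $\Omega(Z)$ be the total weight of the values of $D_Z$ when $Z$ is active. By Lemma 2(b),
$$\Omega(Z)=\sum_{u\in C(Z)}w_u(N(Z))\prod_{Z'\text{ a component of }Z\setminus\{u\}}\Omega(Z').$$
Each $N(Z')$ is contained in the clique $N(Z)\cup\{u\}$. At most $M$ of these regions have a nonempty core, so the recursion takes time polynomial in $M$.

Setting some weights to zero gives the probability of any event that restricts each parent set separately. This covers the activity of regions, the marginals of parent sets, and the probability of a given value of $D_B$. A value with conditional probability at least $0.9$, if one exists, is found by taking the majority parent set at each node. In Step 2(a) it suffices to try the values $\eta=h_a(A,A')>0$.

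Finally, the $(\min,+)$ version of the recursion, restricted to parent sets of positive prior weight, is a separation oracle for (2). One runs it once for each $v\in B$, with the parent set $\sigma_v$ forbidden and, for a local check, with $Z$ forced to be active. The design in Proposition 2 can therefore be computed by the ellipsoid method.
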